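# mFedPP: About √N Clients per Round Suffice for Optimal Inexact Splitting in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The iFedDR method solves a monotone inclusion shared by $N$ clients using inexact local resolvents. After $m$ rounds, each involving every client, its best squared residual is $O(1/m)$. We give a method, mFedPP, that contacts at most $b$ clients per round and whose last iterate has expected squared residual $O((\Lambda+\sqrt N/b)^2/m^2)$. The factor $\Lambda$ is polylogarithmic in $N$, and it is bounded when $b\ge N^{1/2+\eta}$ for a fixed $\eta>0$. Thus $N^{1/2+\eta}$ clients per round already attain the optimal rate of full participation. No Lipschitz constant enters the rate, and the client operators may be set-valued. Each client stops its solver by a local relative error test, and for Lipschitz operators the work per request is bounded. The method is a multilevel construction in which each proximal step is computed by the same scheme on a random subset of clients.

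## 1 Introduction

In federated learning a server coordinates $N$ clients, and messages usually cost more than local arithmetic. Splitting methods such as FedSplit (Pathak & Wainwright, 2020) and FedDR (Tran-Dinh et al., 2021) suit this setting. Each client evaluates a resolvent of its own operator, and no similarity between clients is needed.

The iFedDR method (Anonymous, n.d.) allows these resolvents to carry a relative error. Its main result, Theorem 3.1 of that paper, treats monotone inclusions with Lipschitz client operators. It states that the iterates converge and that the smallest squared natural residual over $m$ rounds is $O(1/m)$. Every round involves all clients, and partial participation is left open.

Acceleration is known to improve the rate of Douglas-Rachford splitting (DRS) to $O(1/m^2)$ (Kim, 2021), the optimal order for fixed-point residuals (Park & Ryu, 2022). Each round still costs $N$ messages. The randomized accelerated variant of Tran-Dinh & Luo (2023) contacts one client per round, but its bound needs $N$ times as many rounds. This raises the question:

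*How many clients must take part in a round to retain the optimal rate?*

We show that the answer is about $\sqrt N$. Our contributions are as follows.

- For every cohort size $b$, mFedPP has last-iterate rate $O((\Lambda+\sqrt N/b)^2/m^2)$ in the residual used for iFedDR, assuming only maximal monotonicity and solvability. Among zero-respecting methods this is optimal up to a constant if $b\le\sqrt N/\log^7N$ or $b\ge N^{1/2+\eta}$, and up to $O(\log^7N)$ in between.
- Clients check their stopping rule without the server, so there are no refinement rounds. An $L_i$-Lipschitz client needs $O(1+\gamma L_i)$ operator evaluations per request, where $\gamma$ is the stepsize parameter.
- The main new tool is a subroutine that approximates a proximal step of length $a$ with $O(a^2)$ sampled requests in $\widetilde O(a)$ parallel batches, followed by one request per client.

### 1.1 Comparison with existing methods

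**Table 1.** Squared residual after $m$ rounds, omitting the initial distance and the stepsize. Randomized bounds hold in expectation.

| Method | Clients per round | Rate | Iterate | Local solves |
|---|---|---|---|---|
| iFedDR | $N$ | $1/m$ | best | relative error |
| Accelerated DRS (Kim, 2021) | $N$ | $1/m^2$ | last | exact |
| Tran-Dinh & Luo (2023)¹ | $1$ | $N^2/m^2$ | last | exact |
| **mFedPP** | $b\le\sqrt N/\log^7N$ | $N/(b^2m^2)$ | last | relative error |
| **mFedPP** | $b\ge\sqrt N/\log^7N$ | $\log^{14}N/m^2$ | last | relative error |
| **mFedPP** | $b\ge N^{1/2+\eta}$ | $1/m^2$ | last | relative error |

¹ Their block-coordinate Theorem 5, whose stepsize is $O(1/N)$ under uniform sampling.

The order $1/m^2$ is also known for inexact proximal steps, under weighted summable errors (Yang et al., 2026) and under a relative error test (Jiang & Yoon, 2026). We therefore claim no novelty for that order when $b=N$. These results do not reduce the number of clients per round.

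For mean-square $L$-Lipschitz finite sums, variance reduction reaches residual $\varepsilon$ from distance $D$ with $\widetilde O(N+\sqrt NLD/\varepsilon)$ operator evaluations (Cai et al., 2024). Zhou (2026) removes the logarithms. In a federation each evaluation is a message, so communication grows with $L$. Our bound has the factor $\sqrt N$ without any dependence on $L$, which affects only local work. Unlike those papers, and like iFedDR, we require each client operator to be monotone. Appendix A credits the other ideas we use.

## 2 Problem setup & preliminaries

We seek $x\in\mathbb R^n$ with

$$0\in\tfrac1N\textstyle\sum_{i=1}^NF_i(x)+G(x),\tag{2.1}$$

where client $i$ holds $F_i$ and the server can evaluate resolvents of $G$.

**Assumption I.** The operators $F_1,\dots,F_N,G:\mathbb R^n\rightrightarrows\mathbb R^n$ are maximally monotone, and (2.1) has a solution.

This covers convex minimization and convex-concave minimax problems. It also permits nonsmooth client losses and client-side constraints.

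For $I\subseteq[N]$ and $\boldsymbol y=(y_i)_{i\in I}$, write

$$\operatorname{av}\boldsymbol y=\tfrac1{|I|}\textstyle\sum_{i\in I}y_i,\qquad\|\boldsymbol y\|^2=\tfrac1{|I|}\sum_{i\in I}\|y_i\|^2 .$$

The restriction to $S\subseteq I$ is $\boldsymbol y_S$, and its mean and norm are averaged over $S$. For $z=(p,\boldsymbol y)$ and $P=\operatorname{diag}(\alpha,\beta)$, put $z_S=(p,\boldsymbol y_S)$ and $\|z\|_P^2=\alpha\|p\|^2+\beta\|\boldsymbol y\|^2$. For random $z$, put $[\![z]\!]_P=(\mathbb E\|z\|_P^2)^{1/2}$.

We work with the primal-dual operator

$$T_{\rm PD}(p,\boldsymbol y)=\big(G(p)+\operatorname{av}\boldsymbol y,\ (F_i^{-1}(y_i)-p)_{i\in[N]}\big).\tag{2.2}$$

It is the sum of a maximally monotone operator and a skew linear map, so it is maximally monotone. Its zeros are the pairs $(x^\star,\boldsymbol y^\star)$ with $y_i^\star\in F_i(x^\star)$ and $-\operatorname{av}\boldsymbol y^\star\in G(x^\star)$.

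In one **round** the server sends one request to each of at most $b$ clients of its choice, where $1\le b\le N$. A **batch** is a set of requests to distinct clients that do not depend on one another's answers. A batch of $r$ requests takes $\lceil r/b\rceil$ rounds.

## 3 The mFedPP algorithm

**Client subproblem.** A request consists of vectors $s,\hat y\in\mathbb R^n$ and scalars $\tau>0$, $\sigma\in(0,1)$. Client $i$ answers with a pair $(x,y)$ such that

$$y\in F_i(x),\qquad\|x+\tau y-s\|\le\sigma\tau\|y-\hat y\|.\tag{3.1}$$

The exact resolvent $x=(\mathrm{id}+\tau F_i)^{-1}s$, with $y=(s-x)/\tau$, always qualifies. Any local solver is allowed, provided that its answer is a deterministic function of the request.

The method has two internal parameters:

- $a_0$ is the largest power of $4$ not exceeding $\min\{\sqrt N,N/b\}$.
- $w$ is the smallest power of $4$ that is at least $4N/a_0^2$.

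The subroutine SOLVE, which does all the communication, is given in Section 4.

> **Algorithm I** (multilevel federated proximal point method, mFedPP)
>
> **Require** $z^0=(p^0,\boldsymbol y^0)$ and $\gamma>0$. Set $v^0=0$ and $Q=\frac{20}{a_0}\operatorname{diag}(\gamma^{-1},\gamma)$.
>
> **For** epochs $k=0,1,\dots$
>
> I.1. Set $c^k=z^0+\frac k{k+1}(z^k-z^0)$ and $\hat z^k=c^k-\frac k{k+1}Q^{-1}v^k$.
>
> I.2. Compute $(z^{k+1},e^{k+1})=\mathrm{SOLVE}_0\big(T_{\rm PD}+Q(\cdot-c^k),\hat z^k\big)$, with metric $Q$ and size $a_0$.
>
> I.3. Set $v^{k+1}=e^{k+1}-Q(z^{k+1}-c^k)$.

The call that produces $z^k=(p^k,\boldsymbol y^k)$ ends with an answer $(x_i^k,y_i^k)$ from each client.

**Progress measure.** We use the lifted natural residual of iFedDR,

$$\mathcal G_\gamma(\boldsymbol x,\boldsymbol y)=\tfrac1\gamma\big(x_i-(\mathrm{id}+\gamma G)^{-1}(\operatorname{av}\boldsymbol x-\gamma\operatorname{av}\boldsymbol y)\big)_{i\in[N]},\qquad y_i\in F_i(x_i).$$

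**Theorem 3.1.** *Suppose Assumption I holds. For any $(x^\star,\boldsymbol y^\star)\in\operatorname{zer}T_{\rm PD}$, let*

$$R^2=\|p^0-x^\star\|^2+\gamma^2\|\boldsymbol y^0-\boldsymbol y^\star\|^2,\qquad\Lambda=\Big(1+\frac{\log N}{\log(2+b^2/N)}\Big)^7 .$$

*Each epoch of Algorithm I uses at most $CN$ requests and a fixed number $m_0\le C(\Lambda a_0+N/b)$ of rounds, where $C$ denotes an absolute constant. Moreover:*

*(i) Almost surely, $z^k$ converges to the zero of $T_{\rm PD}$ nearest to $z^0$ in $\|\cdot\|_Q$. In particular, $p^k$ and all $x_i^k$ converge to the same solution of (2.1).*

*(ii) After $k\ge1$ epochs, that is, after $m=km_0$ rounds,*

$$\mathbb E\|\mathcal G_\gamma(\boldsymbol x^k,\boldsymbol y^k)\|^2\le\frac{1600R^2}{\gamma^2a_0^2k^2}\le C\Big(\Lambda+\frac{\sqrt N}b\Big)^2\frac{R^2}{\gamma^2m^2}.$$

*(iii) If $F_i$ is single-valued and $L_i$-Lipschitz on $\mathbb R^n$, then client $i$, knowing $L_i$, can answer every request with at most $C(1+\gamma L_i)$ evaluations of $F_i$.*

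**Remark 3.2.**

*(i) Initial distance.* The iFedDR bound uses $\|\boldsymbol s^0-\boldsymbol s^\star\|$, where $s_i^\star=x^\star+\gamma y_i^\star$. Every $\boldsymbol s^0$ has the form $s_i^0=x_i^0+\gamma y_i^0$ with $y_i^0\in F_i(x_i^0)$. For $p^0=\operatorname{av}\boldsymbol x^0$, monotonicity and Jensen's inequality give $R\le\|\boldsymbol s^0-\boldsymbol s^\star\|$.

*(ii) Dependence on $\gamma$.* The bound printed for iFedDR is proportional to $1/(\gamma(1+\gamma^2))$, which cannot hold in general. Replacing $(F_i,G,\gamma)$ by $(F_i/t,G/t,t\gamma)$ leaves its exact iterates and $\boldsymbol s^\star$ unchanged. The squared residual then scales as $t^{-2}$, while that bound decays as $t^{-3}$. The factor consistent with this scaling is $\gamma^{-2}$.

*(iii) Communication.* Put $K=R/(\gamma\varepsilon)$. For every $b\le\sqrt N$, root-mean-square residual $\varepsilon$ costs $O(N+\sqrt NK)$ requests, with no logarithm. The corresponding counts are of order $NK^2$ for iFedDR and $NK$ for accelerated DRS. If $b\ge N^{1/2+\eta}$, then $\Lambda\le(1+\frac1{2\eta})^7$ and $O_\eta(N/b+K)$ rounds suffice.

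*(iv) Costs.* The server stores vectors for every client and must be able to sample clients uniformly. The tolerances $\sigma$ can be as small as $2^{-12}/\sqrt N$, although they do not tighten with $k$. The absolute constants are very large, so the gain is asymptotic in $N$. □

**Optimality.** Call a method started at $z^0=0$ *zero-respecting* if every point $s$ it sends, and every output $x_i$, is supported on coordinates that were nonzero in answers from earlier rounds. When $G=0$, mFedPP has this property. The next bound adapts the chain construction of Woodworth & Srebro (2016) to our residual.

**Proposition 3.3.** *Let $N$ be even and $m\ge N/b$. There is an instance of Assumption I, with $G=0$ and exact answers, on which every zero-respecting method, randomized or not, has after $m$ rounds*

$$\|\mathcal G_\gamma(\boldsymbol x,\boldsymbol y)\|^2\ge\max\Big\{1,\frac N{b^2}\Big\}\frac{R^2}{100\gamma^2m^2}>0 .$$

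**Linear convergence.** Let $\Gamma=\operatorname{diag}(\gamma^{-1},\gamma)$.

**Corollary 3.4.** *Suppose in addition that $\operatorname{dist}_\Gamma(z,\operatorname{zer}T_{\rm PD})\le\kappa\|v\|_{\Gamma^{-1}}$ whenever $v\in T_{\rm PD}z$. Restart Algorithm I every $\lceil80\kappa/a_0\rceil$ epochs. Then the root-mean-square distance to $\operatorname{zer}T_{\rm PD}$ halves every $O(m_0+\kappa(\Lambda+\sqrt N/b))$ rounds.*

For example, if $G$ is $\mu$-strongly monotone and each $F_i$ is $1/L$-cocoercive, then $\gamma=1/\sqrt{\mu L}$ gives $\kappa=\sqrt{L/\mu}$. The $F_i$ need not be gradients.

## 4 Client sampling through an inexact proximal point algorithm

Algorithm I is an instance of the following scheme for a maximally monotone $T$ and a positive definite $Q$. Starting from $z^0$ and $v^0=0$, iterate

$$\begin{aligned}&c^k=z^0+\tfrac k{k+1}(z^k-z^0),\qquad\hat z^k=c^k-\tfrac k{k+1}Q^{-1}v^k,\\&\text{find }v^{k+1}\in Tz^{k+1},\qquad e^{k+1}:=v^{k+1}+Q(z^{k+1}-c^k).\end{aligned}\tag{aPPA}$$

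This is the anchored extra-proximal iteration of Jiang & Yoon (2026). We replace their deterministic error test by

$$\mathbb E_k\|e^{k+1}\|_{Q^{-1}}^2\le\tfrac19\|\hat z^k-z_\circ^k\|_Q^2,\tag{4.1}$$

where $z_\circ^k$ is the zero of $T+Q(\cdot-c^k)$ and $\mathbb E_k$ conditions on the past. The subroutine guarantees (4.1), so it is never checked.

**Definition 4.1.** A *subproblem* on $I\subseteq[N]$, with metric $P=\operatorname{diag}(\alpha,\beta)\succ0$ and size $a\in\{1,4,16,\dots\}$, is an operator

$$T(p,\boldsymbol y)=\big(G(p)+\alpha'p-c_0+\operatorname{av}\boldsymbol y,\ (F_i^{-1}(y_i)+\tau y_i-c_i-p)_{i\in I}\big),$$

where $c_0,c_i\in\mathbb R^n$ and

$$\alpha'\ge\alpha,\qquad\beta\le\tau\le2\beta,\qquad\alpha\beta a^2\ge400,\qquad\beta\le20\gamma/a.\tag{4.2}$$

The operator in Step I.2 is a subproblem. Changing $I$ or the constant vectors preserves (4.2). So do the following two operations:

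- Adding $qP(\cdot-c)$, for a power of four $q\in[4,a]$, gives metric $qP$ and size $a/q$.
- Adding $15\alpha(p-p_1)$ to the first block gives metric $P'=\operatorname{diag}(16\alpha,\beta)$ and size $a/4$.

Fix

$$\delta=2^{-12},\qquad q_\ell=256\,w^{2^\ell}\quad(\ell=0,1,\dots).$$

Consider a subproblem and a guess $\hat z=(\hat p,\hat{\boldsymbol y})$. To *query $i$ at $p$* is to send client $i$ the request $(p+c_i,\hat y_i,\tau,\delta/a)$. To *draw a sample* is to choose a fresh, uniformly random subset of $I$ with $\min\{|I|,a^2/\delta^2\}$ elements.

> **Algorithm II**
>
> **$\mathrm{SOLVE}_\ell(T,\hat z)$.** Compute $(p,g)=\mathrm{LOCATE}_\ell(T,\hat z)$. Query every $i\in I$ at $p$, obtaining $(x_i,y_i)$. Return $z=(p,\boldsymbol y)$ and
> $$e=\big(g+\alpha'p-c_0+\operatorname{av}\boldsymbol y,\ (x_i+\tau y_i-c_i-p)_{i\in I}\big)\in Tz .$$
>
> **$\mathrm{LOCATE}_\ell(T,\hat z)$.** If $a=1$, return the pair $(p,g)$ with $g\in G(p)$ and $g+\alpha'p=c_0-\operatorname{av}\hat{\boldsymbol y}$. Otherwise:
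>
> II.1. Draw a sample $S$ and set $q=\min\{q_\ell,a\}$. Let $\check T$ be the subproblem on $S$ with $c_0$ replaced by $c_0-\operatorname{av}\hat{\boldsymbol y}+\operatorname{av}\hat{\boldsymbol y}_S$. Starting from $\hat z_S$, make 13 runs of (aPPA) on $\check T$, each starting at the last iterate of the previous run. Each run has $Q=qP$ and $4q$ steps, computed by $\mathrm{SOLVE}_{\ell+1}$ with metric $qP$ and size $a/q$. Let $p_1$ be the first block of the final iterate.
>
> II.2. Let $T'(p,\boldsymbol y)=T(p,\boldsymbol y)+(15\alpha(p-p_1),0)$, with metric $P'$ and size $a/4$. Compute $(p_2,g_2)=\mathrm{LOCATE}_\ell(T',(p_1,\hat{\boldsymbol y}))$.
>
> II.3. Let $\tilde y_i$ be the $y$-part of the answer that client $i$ would give if queried at $p_2$. Draw a sample $S'$ and put
> $$\nu=\operatorname{av}(\tilde{\boldsymbol y}-\hat{\boldsymbol y})_{S'}-\operatorname{av}(\tilde{\boldsymbol y}-\hat{\boldsymbol y}),\qquad T''=T'+(\nu,0).$$
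>
> II.4. Return $\mathrm{LOCATE}_\ell(T'',(p_2,\tilde{\boldsymbol y}))$, with metric $P'$ and size $a/4$.

**Implementation.** The server never computes $\nu$, and it computes blocks of $\tilde{\boldsymbol y}$ only on demand. This is possible because LOCATE uses $c_0$ only through the vector $c_0-\operatorname{av}\hat{\boldsymbol y}$, and uses $\hat y_i$ only for sampled $i$. For the call in Step II.4, that vector is

$$(c_0-\operatorname{av}\hat{\boldsymbol y})+15\alpha p_1-\operatorname{av}(\tilde{\boldsymbol y}-\hat{\boldsymbol y})_{S'},$$

which needs answers only from $S'$.

The inputs of every SOLVE call are known explicitly. Its LOCATE calls of the same level form a binary tree. At depth $d$ of this tree, any block of the current guess is recovered by at most $d$ successive requests to its client, one for each ancestor that passed through Step II.4.

## 5 Convergence analysis

The outer scheme retains its rate under the mean-square condition (4.1).

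**Theorem 5.1.** *Let $T$ be maximally monotone on a Euclidean space, let $z^\star\in\operatorname{zer}T$, and let (aPPA) satisfy (4.1). Then:*

*(i) $[\![v^k]\!]_{Q^{-1}}\le2\|z^0-z^\star\|_Q/k$ for all $k\ge1$.*

*(ii) Almost surely, $v^k\to0$ and $z^k$ converges to the $Q$-projection of $z^0$ onto $\operatorname{zer}T$.*

*(iii) If $P\succ0$, $T-P$ is monotone and $Q=qP$ with $q\in\mathbb N$, then $[\![z^{4q}-z^\star]\!]_P\le\frac12\|z^0-z^\star\|_P$.*

The main difficulty is to establish (4.1). An approximate solution of the sampled problem is close to the true solution, but unsampled clients may react strongly to the remaining error. Step II.2 therefore regularizes around that point, which divides the size by four. Two recursive calls then square the relative error, and this gain absorbs the bias from regularization.

**Theorem 5.2 (Accuracy).** *Let $T$ be a subproblem with metric $P$ and zero $z^\star$. For every $\ell$ and $\hat z$, the output of $\mathrm{SOLVE}_\ell(T,\hat z)$ satisfies*

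$$[\![e]\!]_{P^{-1}}\le\tfrac13\|\hat z-z^\star\|_P .$$

Each level costs a constant factor in the number of batches. The ratios $q_\ell$ grow doubly exponentially, so there are few levels, while the requests per level still decay geometrically.

**Theorem 5.3 (Cost).** *Let $w\ge4$ be a power of four. A call to $\mathrm{SOLVE}_0$ of size $a$ on $I$ makes at most $|I|+Cwa^2$ requests, in at most $128\,a\,(1+\log a/\log w)^7$ batches.*

Theorem 5.1 is proved in Appendix B, and Theorems 5.2 and 5.3 in Appendix C. Appendix D proves the results of Section 3.

## 6 Conclusion

For monotone inclusions with arbitrarily different clients, slightly more than $\sqrt N$ clients per round attain the optimal rate of full participation. Cohorts slightly smaller than $\sqrt N$ give a speedup linear in their size. We have not removed the factor $\Lambda$ near $b=\sqrt N$, and we do not know whether it is necessary. A version with moderate constants also remains open.

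## References

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018a.

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018b.

M. M. Alves, D. A. Lorenz, and E. Naldi. A general framework for inexact splitting algorithms with relative errors and applications to Chambolle-Pock and Davis-Yin methods. arXiv:2407.05893, 2024.

Anonymous. iFedDR: Auto-tuning local computation with inexact Douglas-Rachford splitting in federated learning. Manuscript under review, n.d.

X. Cai, A. Alacaoglu, and J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. *ICLR*, 2024.

A. Defazio. A simple practical accelerated method for finite sums. *NeurIPS*, 2016.

D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

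M. Grudzień, G. Malinovsky, and P. Richtárik. Can 5th generation local training methods support client sampling? Yes! *AISTATS*, 2023.

B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 73, 1967.

R. Jiang and T. Yoon. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

D. Kim. Accelerated proximal point method for maximally monotone operators. *Math. Program.*, 190, 2021.

S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *NeurIPS*, 2021.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

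R. Pathak and M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.*, 6, 1999.

Q. Tran-Dinh and Y. Luo. Randomized block-coordinate optimistic gradient algorithms for root-finding problems. arXiv:2301.03113, 2023.

Q. Tran-Dinh, N. H. Pham, D. Phan, and L. Nguyen. FedDR: Randomized Douglas-Rachford splitting algorithms for nonconvex federated composite optimization. *NeurIPS*, 2021.

R. Wittmann. Approximation of fixed points of nonexpansive mappings. *Arch. Math.*, 58, 1992.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

L. Yang, H. Lan, D. Hou, L. Liang, and K.-C. Toh. An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742, 2026.

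Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

# Appendix

## A Related works

Relative error tests of the kind used in iFedDR go back to Solodov & Svaiter (1999). Alves et al. (2024) treat them for degenerate preconditioners. Anchoring is due to Halpern (1967). The iteration and potential in Theorem 5.1 are those of Jiang & Yoon (2026), who extend Lee & Kim (2021). The proof of convergence to the projection follows the usual argument for Halpern iterations (Wittmann, 1992).

Cai et al. (2024) take proximal steps of length proportional to $\sqrt N$ and solve them by a randomized inner method. The shift in Step II.1 is a control variate of the type used in SVRG (Johnson & Zhang, 2013) and DANE (Shamir et al., 2014). Step II.3 updates it as in SARAH (Nguyen et al., 2017). Turning a small distance into a small residual by recursive regularization comes from Allen-Zhu (2018b) and Foster et al. (2019). The two recursive calls resemble a multigrid W-cycle.

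For convex minimization, a $\sqrt N$ saving with proximal oracles is known (Defazio, 2016; Woodworth & Srebro, 2016). So is a minibatch speedup up to $\sqrt N$ for smooth losses (Allen-Zhu, 2018a), which relies on Nesterov acceleration and hence on gradient structure. The proximal federated method of Grudzień et al. (2023) has a $\sqrt{N/b}$ dependence for smooth, strongly convex losses. To our knowledge, the dependence $\sqrt N/b$ for general monotone clients is new.

## B The anchored proximal point algorithm

**Proof of Theorem 5.1.** By passing to the inner product $\langle\cdot,Q\cdot\rangle$ and the operator $Q^{-1}T$, we may assume $Q=\mathrm{id}$ in (i) and (ii). Nonexpansiveness of the resolvent gives $\|z^{k+1}-z_\circ^k\|\le\|e^{k+1}\|$. Together with (4.1), it also shows inductively that all iterates are square integrable.

Put

$$u^k=kv^k,\qquad E^k=ke^k,\qquad d^k=z^k-z^0,\qquad V_k=\tfrac12\|u^k\|^2+\langle u^k,d^k\rangle .$$

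With $\Delta=u^{k+1}-u^k$, the updates read

$$(k+1)d^{k+1}-kd^k=E^{k+1}-u^{k+1},\qquad(k+1)(z^{k+1}-\hat z^k)=E^{k+1}-\Delta.\tag{B.1}$$

Expanding both sides verifies the identity

$$\langle\Delta,(k+1)d^{k+1}-kd^k\rangle=\langle u^{k+1},d^{k+1}\rangle-\langle u^k,d^k\rangle+k(k+1)\langle v^{k+1}-v^k,z^{k+1}-z^k\rangle .$$

The last term vanishes for $k=0$ and is nonnegative for $k\ge1$. Hence, by (B.1),

$$V_{k+1}-V_k\le\langle\Delta,E^{k+1}\rangle-\tfrac12\|\Delta\|^2=\tfrac{(k+1)^2}2\big(\|e^{k+1}\|^2-\|z^{k+1}-\hat z^k\|^2\big).$$

The triangle inequality and (4.1) give

$$(\mathbb E_k\|z^{k+1}-\hat z^k\|^2)^{1/2}\ge\|\hat z^k-z_\circ^k\|-(\mathbb E_k\|e^{k+1}\|^2)^{1/2}\ge2(\mathbb E_k\|e^{k+1}\|^2)^{1/2}.$$

Therefore

$$\mathbb E_kV_{k+1}\le V_k-\tfrac32\mathbb E_k\|E^{k+1}\|^2,\qquad V_0=0.\tag{B.2}$$

Since $\langle u^k,z^k-z^\star\rangle\ge0$, we also have

$$V_k+\tfrac12\|z^0-z^\star\|^2\ge\tfrac12\|u^k-(z^0-z^\star)\|^2.\tag{B.3}$$

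Taking expectations yields $[\![u^k]\!]\le2\|z^0-z^\star\|$, which is (i).

For (ii), let $z^\star$ be the projection of $z^0$ onto $\operatorname{zer}T$. The left side of (B.3) is a nonnegative supermartingale, so $(u^k)$ is almost surely bounded. By (B.2) and (B.3), $\sum_k\mathbb E\|E^k\|^2<\infty$, so $E^k\to0$ almost surely.

Fix a path with both properties. Then $v^k\to0$, and $d^k=\frac1k\sum_{j=1}^k(E^j-u^j)$ is bounded. The graph of $T$ is closed, so every cluster point of $(z^k)$ is a zero. With $t^k=z^k-z^\star$, the projection inequality gives

$$\limsup_k\,\langle t^0+E^k,t^k\rangle\le0 .$$

By (B.1), $(k+1)t^{k+1}=kt^k+t^0+E^{k+1}-u^{k+1}$. Take the inner product with $2t^{k+1}$. Using $\langle u^{k+1},t^{k+1}\rangle\ge0$ and $2\langle t^k,t^{k+1}\rangle\le\|t^k\|^2+\|t^{k+1}\|^2$, we obtain

$$(k+1)\|t^{k+1}\|^2\le k\|t^k\|^2+2\langle t^0+E^{k+1},t^{k+1}\rangle .$$

Summing and dividing by the number of terms shows that $t^k\to0$.

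For (iii), strong monotonicity and (i) give

$$[\![z^k-z^\star]\!]_P\le[\![v^k]\!]_{P^{-1}}\le\tfrac{2q}k\|z^0-z^\star\|_P .$$

Take $k=4q$. □

## C The multilevel subroutine

### C.1 Basic estimates

Let $T$ be a subproblem with metric $P$. It is maximally monotone and $T-P$ is monotone. Hence it has a unique zero $z^\star=(p^\star,\boldsymbol y^\star)$, and

$$\|z-z'\|_P\le\|v-v'\|_{P^{-1}}\qquad\text{for }v\in Tz,\ v'\in Tz'.\tag{C.1}$$

The map $Y_i(p)=(F_i^{-1}+\tau\,\mathrm{id})^{-1}(p+c_i)$ is everywhere defined and $1/\tau$-Lipschitz. Write $\boldsymbol Y=(Y_i)_{i\in I}$, so that $\boldsymbol y^\star=\boldsymbol Y(p^\star)$. For $g\in G(p)$, define

$$r_T(p,g)=g+\alpha'p-c_0+\operatorname{av}\boldsymbol Y(p).$$

Then $(r_T(p,g),0)\in T(p,\boldsymbol Y(p))$, and (C.1) gives

$$\|(p,\boldsymbol Y(p))-z^\star\|_P\le\|r_T(p,g)\|/\sqrt\alpha.\tag{C.2}$$

Suppose $(x_i,y_i)$ answers a query at $p$, and let $e_i=x_i+\tau y_i-c_i-p$. Then $y_i=Y_i(p+e_i)$, so (3.1) implies

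$$\|y_i-Y_i(p)\|\le\frac{\|e_i\|}\tau\le\frac\delta a\|y_i-\hat y_i\|,\qquad\|y_i-\hat y_i\|\le\frac{\|Y_i(p)-\hat y_i\|}{1-\delta}.\tag{C.3}$$

Finally, let $\boldsymbol h$ be determined before a sample $S$ is drawn. Then

$$[\![\boldsymbol h_S]\!]=[\![\boldsymbol h]\!],\qquad[\![\operatorname{av}\boldsymbol h_S-\operatorname{av}\boldsymbol h]\!]\le\tfrac\delta a[\![\boldsymbol h]\!]\le\delta\sqrt{\alpha\beta}\,[\![\boldsymbol h]\!].\tag{C.4}$$

Indeed, the sample mean has conditional variance at most $\|\boldsymbol h\|^2/|S|$, and variance zero if $S=I$.

### C.2 Proof of Theorem 5.2

Put $\rho=\|\hat z-z^\star\|_P$. By induction on $a$, for all levels, subproblems and guesses, we prove the theorem together with the following claim about the output of LOCATE:

$$[\![r_T(p,g)]\!]\le\tfrac1{16}\sqrt\alpha\,\rho.\tag{C.5}$$

When a recursive call has random inputs, we apply the induction hypothesis conditionally on the past and then take expectations.

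*Claim (C.5) implies the theorem at the same size.* By (C.2), $\sqrt\beta[\![\boldsymbol Y(p)-\hat{\boldsymbol y}]\!]\le\frac{17}{16}\rho$. Hence (C.3) gives $\sqrt\beta[\![\boldsymbol y-\hat{\boldsymbol y}]\!]\le2\rho$. Decompose

$$e=(r_T(p,g),0)+(\operatorname{av}(\boldsymbol y-\boldsymbol Y(p)),0)+(0,(e_i)_i).$$

Using (C.3), $\tau\le2\beta$ and $1/\sqrt{\alpha\beta}\le a/20$, we obtain

$$[\![e]\!]_{P^{-1}}\le\frac\rho{16}+\frac\delta a\Big(\frac a{20}+2\Big)2\rho\le\frac\rho3 .$$

*Base case $a=1$.* Strong monotonicity of $G+\alpha'\mathrm{id}$ gives $\alpha\|p-p^\star\|\le\|\hat{\boldsymbol y}-\boldsymbol y^\star\|$. Since $\alpha\beta\ge400$, it follows that $\|\boldsymbol Y(p)-\boldsymbol y^\star\|\le\|\hat{\boldsymbol y}-\boldsymbol y^\star\|/400$. Thus

$$\|r_T(p,g)\|=\|\operatorname{av}(\boldsymbol Y(p)-\hat{\boldsymbol y})\|\le\frac{401}{400}\frac\rho{\sqrt\beta}\le\frac{401}{8000}\sqrt\alpha\,\rho\le\frac{\sqrt\alpha\,\rho}{16}.$$

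Now let $a\ge4$, and follow the steps of LOCATE.

*Step II.1.* Let $\check z$ be the zero of $\check T$, and put $\boldsymbol h=\boldsymbol y^\star-\hat{\boldsymbol y}$. By construction,

$$(\operatorname{av}\boldsymbol h_S-\operatorname{av}\boldsymbol h,\,0)\in\check T(z_S^\star).$$

So (C.1) and (C.4) give $[\![\check z-z_S^\star]\!]_P\le\delta\rho$ and $[\![\hat z_S-\check z]\!]_P\le(1+\delta)\rho$.

The inner SOLVE calls have size $a/q<a$, so they satisfy (4.1) by induction. Conditionally on $S$, Theorem 5.1(iii) shows that each run halves the root-mean-square distance to $\check z$. As $2^{-13}(1+\delta)\le\delta$,

$$\sqrt\alpha\,[\![p_1-p^\star]\!]\le2\delta\rho.\tag{C.6}$$

*Step II.2.* The operators $T,T',T''$ share the same maps $Y_i$. Let $z'=(p',\boldsymbol y')$ be the zero of $T'$. Since $(15\alpha(p^\star-p_1),0)\in T'z^\star$, (C.1) and (C.6) give $[\![z'-z^\star]\!]_{P'}\le8\delta\rho$. Also $4\sqrt\alpha[\![p_1-p^\star]\!]\le8\delta\rho$. Consequently,

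$$4\sqrt\alpha\,[\![p_1-p']\!]\le16\delta\rho,\qquad\rho':=[\![(p_1,\hat{\boldsymbol y})-z']\!]_{P'}\le(1+16\delta)\rho.\tag{C.7}$$

The induction hypothesis and (C.2), applied to $T'$, yield

$$[\![(p_2,\boldsymbol Y(p_2))-z']\!]_{P'}\le\rho'/16\le(\tfrac1{16}+\delta)\rho.\tag{C.8}$$

*Step II.3.* By (C.7) and (C.8), $\sqrt\beta[\![\boldsymbol Y(p_2)-\hat{\boldsymbol y}]\!]\le\frac{17}{16}\rho'$. Hence (C.3) gives

$$\sqrt\beta\,[\![\tilde{\boldsymbol y}-\hat{\boldsymbol y}]\!]\le2\rho,\qquad\sqrt\beta\,[\![\tilde{\boldsymbol y}-\boldsymbol Y(p_2)]\!]\le2\delta\rho.\tag{C.9}$$

The local solvers are deterministic, so $\tilde{\boldsymbol y}$ is determined before $S'$ is drawn. Let $z''=(p'',\boldsymbol y'')$ be the zero of $T''$. Using (C.4), and then (C.1) with $(\nu,0)\in T''z'$, we get

$$[\![\nu]\!]\le2\delta\sqrt\alpha\,\rho,\qquad[\![z''-z']\!]_{P'}\le\tfrac12\delta\rho.\tag{C.10}$$

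Combining (C.8), (C.9) and (C.10),

$$\rho'':=[\![(p_2,\tilde{\boldsymbol y})-z'']\!]_{P'}\le(\tfrac1{16}+4\delta)\rho .$$

*Step II.4.* The induction hypothesis and (C.2), applied to $T''$, give

$$[\![r_{T''}(p,g)]\!]\le\tfrac14\sqrt\alpha\,\rho'',\qquad4\sqrt\alpha\,[\![p-p'']\!]\le\tfrac1{16}\rho''.$$

Write $p-p_1=(p-p'')+(p''-p')+(p'-p_1)$. By (C.7) and (C.10),

$$15\alpha[\![p-p_1]\!]\le4\sqrt\alpha\big(\tfrac1{16}\rho''+\tfrac12\delta\rho+16\delta\rho\big)=\sqrt\alpha\big(\tfrac14\rho''+66\delta\rho\big).$$

Since $r_T(p,g)=r_{T''}(p,g)-\nu-15\alpha(p-p_1)$, we conclude that

$$[\![r_T(p,g)]\!]\le\sqrt\alpha\big(\tfrac12\rho''+68\delta\rho\big)\le\big(\tfrac1{32}+70\delta\big)\sqrt\alpha\,\rho\le\tfrac1{16}\sqrt\alpha\,\rho .$$

This proves (C.5) and completes the induction. □

### C.3 Proof of Theorem 5.3

Consider a SOLVE call of level $\ell$ and size $a'$. For each $d\ge0$ with $4^d<a'$, its LOCATE tree has $2^d$ internal nodes of size $a''=4^{-d}a'$. The leaves make no requests. Apart from its two children, an internal node uses:

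- at most $d$ batches to recover $\hat{\boldsymbol y}_S$;
- at most $d+1$ batches to recover $\hat{\boldsymbol y}_{S'}$ and $\tilde{\boldsymbol y}_{S'}$;
- $52q$ SOLVE calls of level $\ell+1$ and size $a''/q$, where $q=\min\{q_\ell,a''\}$.

Each of these batches and calls involves at most $(a''/\delta)^2$ clients.

*Batches.* Calls of level $\ell$ have size at most $\max\{1,a/(q_0\cdots q_{\ell-1})\}$, and $q_0\cdots q_{\ell-1}\ge w^{2^\ell-1}$. So every call of level

$$\bar\ell=\lceil\log_2(1+\log a/\log w)\rceil$$

has size one and uses one batch.

Suppose that calls of level $\ell+1$ use at most $B\ge1$ batches per unit of size. Since $2d+1\le2^{d+1}$, a call of level $\ell$ and size $a'$ uses at most

$$1+\sum_{4^d<a'}2^d\big(2d+1+52B\,4^{-d}a'\big)\le1+\tfrac23(a'-1)+104Ba'\le128Ba'$$

batches. The total is therefore at most $128^{\bar\ell}a\le128\,a\,(1+\log a/\log w)^7$.

*Requests.* Let $\Sigma_\ell$ be the sum of the squared sizes of all level-$\ell$ SOLVE calls of size greater than one. Thus $\Sigma_0\le a^2$. A node of size $a''$ contributes to $\Sigma_{\ell+1}$ only if $q=q_\ell$, and then it contributes at most $52(a'')^2/q_\ell$. Since $\sum_d2^d16^{-d}=8/7$,

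$$\Sigma_{\ell+1}\le64\,\Sigma_\ell/q_\ell .$$

As $q_{\ell+1}=q_\ell^2/256$, it follows that $q_{\ell+1}\Sigma_{\ell+1}\le\frac14q_\ell\Sigma_\ell$.

Charge each internal node for its recovery batches and for the closing batches of its $52q$ SOLVE calls. This is at most $(2d+1+52q_\ell)(a''/\delta)^2$ requests. Summed over level $\ell$, the charge is $O(q_\ell\Sigma_\ell)$. Summed over all levels, it is $O(q_0a^2)=O(wa^2)$. Only the closing batch of the top call is uncharged, and it has $|I|$ requests. □

## D Application to the federated problem

### D.1 Proof of Theorem 3.1

*Cost of an epoch.* The definitions of $a_0$ and $w$ give

$$wa_0^2\le16N,\qquad w\ge4\max\{1,b^2/N\}\ge2+b^2/N .$$

By Theorem 5.3, an epoch makes $O(N)$ requests in at most $128\Lambda a_0$ batches. The batch sizes are deterministic and the same in every epoch. A batch of $r$ requests takes at most $1+r/b$ rounds, so $m_0=O(\Lambda a_0+N/b)$. Since $a_0>\frac14\min\{\sqrt N,N/b\}$,

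$$m_0/a_0=O(\Lambda+\sqrt N/b).\tag{D.1}$$

*Parts (i) and (ii).* By Theorem 5.2, Algorithm I is an instance of (aPPA) satisfying (4.1). For $k\ge1$ we have

$$v^k=\big(g^k+\operatorname{av}\boldsymbol y^k,\ (x_i^k-p^k)_i\big),\qquad g^k\in G(p^k).$$

Theorem 5.1(ii) now gives (i). Theorem 5.1(i) reads

$$\mathbb E\Big[\gamma^2\|g^k+\operatorname{av}\boldsymbol y^k\|^2+\tfrac1N\textstyle\sum_i\|x_i^k-p^k\|^2\Big]\le\dfrac{1600R^2}{a_0^2k^2}.\tag{D.2}$$

Drop the index $k$, and put

$$d=\operatorname{av}\boldsymbol x-p,\qquad r=\gamma(g+\operatorname{av}\boldsymbol y),\qquad\pi=(\mathrm{id}+\gamma G)^{-1}(\operatorname{av}\boldsymbol x-\gamma\operatorname{av}\boldsymbol y).$$

Since $p=(\mathrm{id}+\gamma G)^{-1}(p+\gamma g)$, firm nonexpansiveness gives $\|\pi-p-\frac12(d-r)\|\le\frac12\|d-r\|$. Hence

$$\|\operatorname{av}\boldsymbol x-\pi\|\le\tfrac12\|d+r\|+\tfrac12\|d-r\|\le(\|d\|^2+\|r\|^2)^{1/2}.$$

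It follows that

$$\gamma^2\|\mathcal G_\gamma\|^2=\tfrac1N\textstyle\sum_i\|x_i-\operatorname{av}\boldsymbol x\|^2+\|\operatorname{av}\boldsymbol x-\pi\|^2\le\tfrac1N\sum_i\|x_i-p\|^2+\|r\|^2 .$$

Together with (D.1) and (D.2), this proves (ii).

*Part (iii).* By (4.2), every request has $\sigma=\delta/a$ and $\tau\le40\gamma/a$ for some $a\ge1$. Let $\Phi(x)=x+\tau F_i(x)-s$, with zero $x^\circ$. Start at $x_0=s-\tau\hat y$, and put

$$D=\|x_0-x^\circ\|=\tau\|\hat y-F_i(x^\circ)\| .$$

Monotonicity gives $\|\Phi(x)\|^2\ge\|x-x^\circ\|^2+\tau^2\|F_i(x)-F_i(x^\circ)\|^2$. So if $\|\Phi(x)\|\le\sigma D/2$, then $\tau\|F_i(x)-\hat y\|\ge D/2$ and (3.1) holds. We reach this accuracy in one of two ways.

*Case 1: $\tau L_i\le(4a)^{-1/2}$.* Fourteen steps of the contraction $x\mapsto s-\tau F_i(x)$ give $\|\Phi(x)\|\le2(4a)^{-7}D\le\sigma D/2$.

*Case 2: $\tau L_i>(4a)^{-1/2}$.* Here $\gamma L_i>\sqrt a/80$. We use the fast extragradient method (Lee & Kim, 2021, Thm. 4.1). For a monotone $L$-Lipschitz $\Phi$, it guarantees $\|\Phi(x_t)\|\le2L\|x_0-x^\circ\|/t$ with two evaluations per step.

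Take $L=1+\tau L_i$ and restart every $\lceil4L\rceil$ steps. After $j$ runs, $\|x-x^\circ\|\le\|\Phi(x)\|\le2^{-j}D$. The number of evaluations needed is

$$O\big((1+\tau L_i)\log(2a/\delta)\big)=O\big(\sqrt a+\gamma L_i/\sqrt a\big)=O(\gamma L_i).\qquad\square$$

### D.2 Proof of Proposition 3.3

Let $M\in\{1,N/2\}$, and split $\mathbb R^{MK}$ into $M$ blocks of length $K$. In a block with coordinates $\xi_1,\dots,\xi_K$, set $\xi_0=1$ and consider the equations $\xi_{t-1}=\xi_t$ for $t=1,\dots,K$. The odd-indexed equations define one affine subspace of $\mathbb R^{MK}$, and the even-indexed equations define another.

Assign each of these $2M$ subspaces to $N/(2M)$ clients. Let $F_i$ be the normal cone of the subspace $C_i$ of client $i$. Then $x^\star=(1,\dots,1)$ and $\boldsymbol y^\star=0$ form a zero of $T_{\rm PD}$, with $R^2=MK$.

An exact answer is $x=\Pi_{C_i}s$ and $y=(s-x)/\tau$. In each block, the largest index that has been nonzero in an answer grows by at most one per round, and only if a client of that block is contacted.

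Choose $K=m+1$ if $M=1$, and $K=\lceil4bm/N\rceil$ in the construction with $M=N/2$. In both cases, the mean output $\operatorname{av}\boldsymbol x$ has $\xi_K=0$ in at least $M/2$ blocks.

In such a block, the Cauchy-Schwarz inequality gives $\sum_t(\xi_{t-1}-\xi_t)^2\ge1/K$. Equations of the same parity involve disjoint coordinates. So the squared distances from $\operatorname{av}\boldsymbol x$ to the block's two subspaces sum to at least $1/(2K)$. Since $x_i\in C_i$,

$$\gamma^2\|\mathcal G_\gamma\|^2\ge\frac1N\sum_i\operatorname{dist}^2(\operatorname{av}\boldsymbol x,C_i)\ge\frac1{2M}\cdot\frac M2\cdot\frac1{2K}=\frac{R^2}{8MK^2}.$$

The first construction has $K\le2m$ and gives $R^2/(32m^2)$. The second has $K\le5bm/N$ and gives $NR^2/(100b^2m^2)$. Use the instance with the larger coefficient of $R^2$. □

### D.3 Proof of Corollary 3.4

Since $Q=\frac{20}{a_0}\Gamma$, Theorem 5.1(i) gives

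$$[\![v^k]\!]_{\Gamma^{-1}}\le\frac{40}{a_0k}\operatorname{dist}_\Gamma(z^0,\operatorname{zer}T_{\rm PD}).$$

For $k=\lceil80\kappa/a_0\rceil$, the error bound shows that the root-mean-square distance is halved. Apply this conditionally at each restart. By (D.1), one run takes $km_0=O(m_0+\kappa(\Lambda+\sqrt N/b))$ rounds. □
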